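# Entropy and absolute continuity of random walks with fluctuating shrinking steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric random walk whose steps halve at every stage has a uniformly distributed endpoint. Feigel and Morozov showed that, at sufficient resolution, its coarse-grained Shannon entropy is a local maximum in the contraction ratio. We determine how much irregularity this maximum tolerates. We take arbitrary steps $\alpha_k$ and give each an independent uniform relative error of size $\sigma_k$. We assume that successive ratios stay in $[3/2,5/2]$, and that their deviations from 2 have a uniformly bounded sum over the $\log_2(1/\sigma_k)$ steps following step $k$. This allows exponentially small errors. We prove that the entropy at resolution $l$, conditional on the errors, is $-\ln W_l$ up to a term with a bounded exponential moment. Here $W_l$ is the total variation of $g_k=2^{-k}/\alpha_k$ up to $k=l$, plus $g_1+\sum_{k\le l}\sigma_kg_k$. Almost surely, the endpoint has a square-integrable density if $W_l$ is bounded, and a support of zero length otherwise. For errors of constant small size $\sigma$, the dyadic maximum survives up to resolutions of order $1/\sigma$; beyond that, the dyadic entropy falls like $-\ln(\sigma l)$. Explicit examples show that the criterion fails in both directions without the errors, and that the bounded sum cannot be allowed to grow at any rate.

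## I. INTRODUCTION

An entropy maximum can select a physical state only if it withstands the fluctuations present in the system. This requirement is especially demanding when the maximum comes from an exact geometric fit, since small misfits can accumulate over many scales.

Random walks with shrinking steps [1] give a simple example. Iterating the autoregressive process $x_{n+1}=x_n/\lambda\pm1$ produces a sum of random signs with geometrically decaying weights. At $\lambda=2$, the value associated with the adder model of cell division [2], the possible endpoints tile an interval. Feigel and Morozov [3] showed that the entropy of the endpoint, coarse-grained after $l\ge6$ steps, has a cusp-like local maximum there. Their analysis requires exactly geometric steps, and they leave open the effect of fluctuating or time-dependent contraction.

Here, we compute the entropy up to a bounded error, at every resolution, for arbitrary time-dependent steps with small independent random errors. The two assumptions, (H1) and (H2) below, keep the step ratios in $[3/2,5/2]$ and put a weak lower bound on the errors. The answer is minus the logarithm of a total variation. It gives a necessary and sufficient condition for absolute continuity, valid also when the steps decay at exactly the critical rate $2^{-k}$. It also limits how far the result of Ref. [3] can be extended: under relative errors of size $\sigma$, the dyadic point loses its advantage once $l\gg1/\sigma$.

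## II. PRELIMINARIES

We call a positive sequence $(a_k)_{k\ge1}$ a *schedule* if all its ratios $\lambda_k=a_{k-1}/a_k$, $k\ge2$, lie in $[3/2,5/2]$. Let $\nu$ be the law of

$$X=\sum_{k\ge1}c_ka_k,$$

where the $c_k$ are independent fair signs. Put

$$r_k=\sum_{j>k}a_j,\qquad h_k=\frac1{2^{k+1}r_k}.$$

As in Ref. [3], each of the $2^l$ endpoints after $l$ steps is replaced by a uniform *kernel* of half-width $r_l$ and height $h_l$. If $N_l(x)$ counts the kernels covering $x$, the coarse-grained density, its entropy and the length of its support are

$$P_l=h_lN_l,\qquad S_l=-\int P_l\ln P_l\,dx,\qquad L_l=|\{P_l>0\}|.$$

Our fluctuating model is

$$a_k=\alpha_k(1+\sigma_k\xi_k),\qquad 0<\sigma_k\le\tfrac14, \tag{1}$$

with deterministic $\alpha_k,\sigma_k$ and independent $\xi_k$ uniform on $[-1,1]$. The objects $\nu,P_l,S_l,L_l$ are defined for a fixed realization of $(\xi_k)$, and $\mathbb E$ averages over realizations. We assume that, for every realization:

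**(H1)** $(a_k)$ is a schedule.

**(H2)** $\displaystyle\sum_{j=k+1}^{k+\lceil\log_2(1/\sigma_k)\rceil}|\lambda_j-2|\le M$ for all $k$, with a fixed $M<\infty$.

Given (H1), condition (H2) is automatic if $\inf\sigma_k>0$. It also holds if $|\lambda_k-2|\le e_k$ with $e_k$ nonincreasing and $\sigma_k\ge2^{-1/e_k}$. The deterministic quantity governing the entropy is

$$W_l=g_1+\sum_{k<l}|g_{k+1}-g_k|+\sum_{k\le l}\sigma_kg_k,\qquad g_k=\frac{2^{-k}}{\alpha_k}. \tag{2}$$

Deciding whether $\nu$ has a density is a classical problem. For a constant ratio $\lambda\in(1,2)$, the law is singular at Pisot numbers [4] and absolutely continuous for almost every $\lambda$ [5]; see Ref. [6] for recent work on constant ratios. For general steps, Reich [7] proved singularity when $\liminf 2^n(\sum_{k>n}a_k^2)^{1/2}=0$. For schedules, this means that $2^{-k}/a_k$ is unbounded.

Averaging over random coefficients goes back to Kahane and Salem [8]. The closest result to ours is that of Peres, Simon and Solomyak [9], who treat independent, identically distributed random ratios. They obtain absolute continuity when $\mathbb E\ln\lambda_k<\ln2$ and singularity otherwise. In their critical case, singularity follows because $2^{-k}/a_k$ is unbounded. These results do not decide critical schedules for which $2^{-k}/a_k$ stays bounded, which is where Eq. (2) is needed.

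Our bound on $\int P_l^2$ refines the second-moment method of Refs. [8,9]. Our bound on $L_l$ starts from a recursion of the type used for random subset sums [10] and for projections of random Cantor sets [11,12]. In our setting, one error is shared by all $2^k$ branches at level $k$, and it may be far smaller than the overlaps it perturbs. Lemmas 1 and 3 and a resampling argument deal with these two difficulties.

## III. METHODS

### A. Overlap parameters

Define $\delta_k=(r_k-a_k)/r_{k-1}$. Rescale a kernel of level $k-1$ to $[-1,1]$. Its two children are then $[-1,\delta_k]$ and $[-\delta_k,1]$. The central interval $[-|\delta_k|,|\delta_k|]$ is covered twice if $\delta_k>0$ and becomes a gap if $\delta_k<0$. Every schedule satisfies

$$\frac23\le\frac{r_k}{a_k}\le2,\qquad -\frac15\le\delta_k\le\frac13,\qquad \frac{h_{k-1}}{h_k}=\frac{2r_k}{r_{k-1}}=1+\delta_k. \tag{3}$$

The identity $r_k-a_k=\sum_{j>k}a_j(2-\lambda_j)$ gives

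$$|\delta_k|\le\sum_{j>k}(2/3)^{j-k}|\lambda_j-2|. \tag{4}$$

Write $x^\pm=\max(\pm x,0)$, $D_{k,n}=\sum_{k<j\le n}|\delta_j|$ and $T_k(t)=(2r_k-|t|)^+$. We will use

$$\Delta_k=\frac{h_k|r_k-a_k|}{r_k}=\frac{2|\delta_k|h_k}{1+\delta_k},\qquad
\Delta_k^+=\frac{h_k(r_k-a_k)^+}{r_k}=\frac{2^{-k}T_k(2a_k)}{(2r_k)^2}. \tag{5}$$

Since $h_{k-1}-h_k=\delta_kh_k$, the variation of the kernel heights is

$$V_l:=h_0+\sum_{k=1}^l|\delta_k|h_k=h_l+2\sum_{k=1}^l\delta_k^+h_k.$$

Together with Eq. (3), this yields

$$\sum_{k=1}^l\Delta_k\le\frac52V_l\le\frac52h_l+\frac{10}3\sum_{k=1}^l\Delta_k^+. \tag{6}$$

### B. Overlap comparison and recursions

For $0\le k\le n$, let $P_{k,n}$ be the density of $\sum_{k<j\le n}c_ja_j$ plus an independent uniform variable on $[-r_n,r_n]$. Its support $F_{k,n}$ is a symmetric union of $2^{n-k}$ kernels. Put

$$G_{k,n}=P_{k,n}*P_{k,n},\qquad \Omega_{k,n}(t)=|F_{k,n}\cap(t-F_{k,n})|.$$

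**Lemma 1.** *For every schedule and every $t$,*

$$G_{k,n}(t)\le e^{6D_{k,n}}\frac{T_k(t)}{(2r_k)^2},\qquad \Omega_{k,n}(t)\ge e^{-18D_{k,n}}T_k(t).$$

*Proof.* Equality holds for $n=k$, so it suffices to compare levels $n-1$ and $n$. Let $s=|\delta_n|$, $I=[-1,1]$, $J=[-s,s]$ and $T=1_I*1_I$. Checking the linear pieces gives

$$1_I*1_J(t)=\min\{2s,(1+s-|t|)^+\}\le\frac{2s}{1+s}T(t). \tag{7}$$

After rescaling, $P_{n-1,n}=v/[2(1+\delta_n)]$, where $v=1_I+\operatorname{sgn}(\delta_n)1_J$.

**Case $\delta_n\ge0$ (overlap).** By Eq. (7), $v*v\le T+3\,(1_I*1_J)\le(1+6s)T$. Thus $G_{n-1,n}\le e^{6s}G_{n-1,n-1}$. Convolving twice with the law of $\sum_{k<j<n}c_ja_j$ gives $G_{k,n}\le e^{6s}G_{k,n-1}$. The support does not change.

**Case $\delta_n<0$ (gap).** Now $v*v\le T$ and $(1-s)^{-2}\le e^{6s}$, so the same bound on $G$ follows.

The set $F_{k,n-1}\cap(t-F_{k,n-1})$ is a union of intervals $B=I_1\cap(t-I_2)$, where $I_1,I_2$ are kernels of level $n-1$. By Eq. (7), deleting the central gaps of $I_1$ and $I_2$ leaves at least the fraction

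$$\theta=1-\frac{4s}{1+s}$$

of $B$. What remains lies in $F_{k,n}\cap(t-F_{k,n})$.

Choose a minimal subfamily of the intervals $B$ with the same union. No point belongs to three of them. Counting the retained parts shows that at least the fraction $\theta/2$ of the union survives. Counting the deleted parts shows that at least $2\theta-1$ survives. Finally, $\max(\theta/2,2\theta-1)\ge\theta^3\ge e^{-18s}$ for $0\le s\le1/5$. ∎

Fix $l$. We have $P_{k-1,l}(x)=\frac12[P_{k,l}(x-a_k)+P_{k,l}(x+a_k)]$. Squaring, integrating and iterating gives

$$\int P_l^2=h_l+\sum_{k=1}^l2^{-k}G_{k,l}(2a_k). \tag{8}$$

Similarly, $b_k=2^k|F_{k,l}|$ satisfies $b_{k-1}=b_k-2^{k-1}\Omega_{k,l}(2a_k)$, with $b_0=L_l$ and $b_l=1/h_l$. Therefore

$$\frac1{b_{k-1}}-\frac1{b_k}\ge\frac{Q_k}2,\qquad Q_k:=\frac{2^{-k}\Omega_{k,l}(2a_k)}{|F_{k,l}|^2}.$$

Summing over $k$, we obtain

$$L_l\Big(h_l+\frac12\sum_{k=1}^lQ_k\Big)\le1. \tag{9}$$

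### C. Averaging over a single step

We now work in model (1), assuming (H1) and (H2). Let $\mathbb E_k$ average over $a_k$ with all other steps fixed. The step $a_k$ is uniform on an interval $A_k$ of length $\rho_k=2\sigma_k\alpha_k$. Set $u_k=\rho_kh_k/r_k$. None of $r_k,h_k,u_k,G_{k,l},F_{k,l}$ depends on $a_k$.

The mean distance from $a_k$ to any fixed point is at least $\rho_k/4$, so

$$u_k\le4\,\mathbb E_k\Delta_k. \tag{10}$$

The next lemma is an elementary comparison, proved in Appendix A. The symbol $\asymp$ means equality up to absolute constant factors.

**Lemma 2.** *For every realization, $W_l\asymp h_l+\sum_{k=1}^l(\Delta_k^++u_k)$.*

**Lemma 3.** *Let $0<\eta<1/2$. There is $C=C(M,\eta)$ such that, for $1\le k\le l$,*

$$\mathbb E_k\big[2^{-k}G_{k,l}(2a_k)\big]\le C(\mathbb E_k\Delta_k^++u_k), \tag{11}$$

$$\mathbb E_k\Delta_k^+\le C\,\mathbb E_kQ_k+\eta u_k. \tag{12}$$

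*Proof.* We first find a level at which the kernels are small compared with $A_k$. Let $m=\lceil\log_2(1/\sigma_k)\rceil$. Equation (4), (H2) and $|\lambda_j-2|\le1/2$ give $D_{k,k+m}\le2M+3$. Hence, by Eq. (3),

$$r_{k+m}\le e^{2M+3}\sigma_kr_k\le2e^{2M+3}\rho_k.$$

Each further level multiplies $r$ by at most $2/3$ and adds at most $1/3$ to $D$. So there is a deterministic $n>k$ with

$$r_n\le\eta\rho_k/4,\qquad D_{k,n}\le C_1(M,\eta).$$

If $n\ge l$, both claims follow pointwise from Lemma 1, Eq. (5) and $|F_{k,l}|\le2r_k$. Suppose that $n<l$.

Let $A^+$ and $A^-$ be $A=A_k$ extended and shortened, respectively, by $\eta\rho_k/2$ at each end. The endpoints of $2A^\pm$ are at least $4r_n$ from those of $2A$. The function $\phi(a)=h_k(r_k-a)^+/r_k$ is Lipschitz with constant $h_k/r_k$. Mapping $A$ affinely onto $A^\pm$ therefore gives

$$\Big|\frac1{|A^\pm|}\int_{A^\pm}\phi-\mathbb E_k\Delta_k^+\Big|\le\frac{\eta u_k}2. \tag{13}$$

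Variables with densities $P_{k,l}$ and $P_{k,n}$ can be coupled within distance $2r_n$, by using the same signs up to step $n$. Consequently,

$$\int_{2A}G_{k,l}\le\int_{2A^+}G_{k,n}.$$

Lemma 1 and Eqs. (5) and (13) now give Eq. (11).

For Eq. (12), choose a minimal family of level-$n$ kernels covering $F_{k,n}$. No point lies in three of them, and each contains a translate of $F_{n,l}$ that is a subset of $F_{k,l}$. Let $R$ count the ordered pairs $(I_1,I_2)$ in this family for which $I_1+I_2$ meets $2A^-$. For each such pair, $I_1+I_2\subset2A$. Thus

$$\int_{2A}\Omega_{k,l}\ge\frac R4|F_{n,l}|^2,\qquad \int_{2A^-}\Omega_{k,n}\le R(2r_n)^2.$$

Since $F_{k,l}$ is a union of $2^{n-k}$ translates of $F_{n,l}$,

$$\frac{|F_{n,l}|}{2r_n}\ge\frac{h_n}{h_k}\,\frac{|F_{k,l}|}{2r_k}\ge e^{-C_1}\frac{|F_{k,l}|}{2r_k}.$$

Combining these inequalities with Lemma 1 gives

$$\frac1{|F_{k,l}|^2}\int_{2A}\Omega_{k,l}\ge\frac{e^{-20C_1}}4\int_{2A^-}\frac{T_k}{(2r_k)^2}.$$

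Equations (5) and (13) complete the proof. ∎

## IV. RESULTS

We begin with small deterministic perturbations, for which the cusp of Ref. [3] extends to all directions in the space of schedules.

**Theorem 1.** *For every schedule and every $l$ with $D=D_{0,l}\le1$,*

$$S_l=\ln(2r_0)-(2\ln2-1)\sum_{k=1}^l\delta_k^+-\sum_{k=1}^l\delta_k^-+O(D^2),$$

*with an absolute implied constant.*

*Proof.* By definition,

$$\ln(2r_0)-S_l=\ln(h_l/h_0)+h_l\int N_l\ln N_l.$$

The first term on the right is $-\sum\delta_k+O(D^2)$. Also, $h_k/h_l=1+O(D)$ for $k\le l$.

For integers $N\ge0$ we have $N\ln N\le N(N-1)\ln2$. Equation (8) and Lemma 1 bound the second term above by

$$e^{6D}\ln2\sum_k\Delta_k^+/h_l=2\ln2\sum_k\delta_k^++O(D^2).$$

For positive integers $x,y$, we have $(x+y)\ln(x+y)\ge x\ln x+y\ln y+2\ln2$. Apply this each time two translates of $F_{k,l}$ are superposed, and then use Lemma 1:

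$$\int N_l\ln N_l\ge2\ln2\sum_k2^{k-1}\Omega_{k,l}(2a_k)\ge2\ln2\;e^{-18D}\sum_k\frac{\delta_k^+}{h_{k-1}}.$$

After multiplication by $h_l$, this matches the upper bound to within $O(D^2)$. ∎

For $a_k=\lambda^{-k}$ we have $\delta_k=2/\lambda-1$. Theorem 1 then gives the two slopes $l(\ln2-\frac12)-1$ and $-\frac l2-1$ found in Ref. [3].

Our main result has no restriction on the accumulated perturbation $D$.

**Theorem 2.** *Assume (H1) and (H2). There is a constant $C$, depending only on $M$, such that for all $l\ge1$,*

$$\mathbb E\int P_l^2\le CW_l,\qquad \mathbb EL_l\le\frac C{W_l},\qquad \mathbb E\,e^{|S_l+\ln W_l|}\le C.$$

*Proof.* The first inequality follows from Eqs. (8) and (11) and Lemma 2.

For the second, we use the fact that changing one step can change $L=L_l$ by at most a factor of 2. Indeed, fix $k\le l$ and let $F'$ be the support obtained by omitting step $k$. It does not depend on $a_k$. The full support is $(F'-a_k)\cup(F'+a_k)$, so $|F'|\le L\le2|F'|$. Hence, for nonnegative random variables $Y,Y'$,

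$$\mathbb E_kY\le\mathbb E_kY'\quad\Longrightarrow\quad\mathbb E[LY]\le2\,\mathbb E[LY']. \tag{14}$$

Define the finite numbers

$$x=\mathbb E\Big[L\sum_{k=1}^l\Delta_k^+\Big],\qquad y=\mathbb E\Big[L\sum_{k=1}^lu_k\Big].$$

Apply Eq. (14) to Eq. (12), sum over $k$, and use $L\sum Q_k\le2$ from Eq. (9). This gives

$$x\le4C(M,\eta)+2\eta y.$$

Next apply Eq. (14) to Eq. (10), and use Eq. (6) together with $Lh_l\le1$. This gives

$$y\le8\,\mathbb E\Big[L\sum_k\Delta_k\Big]\le20+\frac{80}3x.$$

With $\eta=1/160$, these two inequalities bound $x$ and $y$ in terms of $M$ alone. By Lemma 2, $W_l\,\mathbb EL$ is at most an absolute constant times $1+x+y$.

Finally, Jensen's inequality gives

$$-\ln\int P_l^2\le S_l\le\ln L_l. \tag{15}$$

Therefore $e^{|S_l+\ln W_l|}\le W_lL_l+W_l^{-1}\int P_l^2$, and the third inequality follows. ∎

Both of the first two estimates are sharp up to constants, because $L_l\int P_l^2\ge1$. We can now remove the coarse-graining. Write $W_\infty=\lim_lW_l$.

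**Theorem 3.** *Assume (H1) and (H2).*

*(a) If $W_\infty<\infty$, then almost surely $\nu$ has a density $f\in L^2$. Its entropy $S=-\int f\ln f$ satisfies $\mathbb Ee^{|S+\ln W_\infty|}\le C(M)$.*

*(b) If $W_\infty=\infty$, then almost surely the support of $\nu$ has zero length and $S_l\to-\infty$.*

*In particular, if $\sum\sigma_kg_k<\infty$, then $\nu$ is almost surely absolutely continuous exactly when $2^{-k}/\alpha_k$ has bounded variation.*

*Proof.* The supports of $P_l$ decrease and contain that of $\nu$, and $P_l\,dx\to\nu$ weakly.

In case (a), Fatou's lemma gives $\mathbb E\liminf\int P_l^2\le CW_\infty$. Weak compactness in $L^2$ gives a density with $\int f^2\le\liminf\int P_l^2$. Also, $\mathbb E|\operatorname{supp}\nu|\le C/W_\infty$. The analogue of Eq. (15) for $f$ finishes the argument.

In case (b), $\mathbb EL_l\to0$. By monotonicity $L_l\to0$ almost surely, and Eq. (15) applies. ∎

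As an illustration, take

$$\alpha_k=(k+k_0)^\beta2^{-k},\qquad \sigma_k=k^{-\gamma}/100,$$

with $\gamma\ge0$ and $k_0$ large. Conditions (H1) and (H2) hold. The law is almost surely absolutely continuous **if and only if $\beta\ge0$ and $\beta+\gamma>1$**.

For $\beta=0$ and $\gamma=1$, the steps satisfy $2^ka_k\to1$, with square-summable relative errors. Nevertheless, $\nu$ is singular and $\mathbb ES_l=-\ln\ln l+O(1)$. For $\beta=1$ and $\gamma=0$, the law is singular even though $2^ka_k\to\infty$.

We next return to the division model of Ref. [3], in which a cell gains one or two volume increments and then retains a fraction $1/\lambda$ of its volume. Let the size of the increment vary between generations by a relative amount $\sigma\xi$, common to all cells. Conditional on this environment, the stationary volume is, up to translation and a constant scale factor, the walk with steps

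$$a_k=\lambda^{-k}(1+\sigma\xi_k).$$

Denote its coarse-grained entropy by $S_l(\lambda)$.

**Corollary 4.** *Let $0<\sigma\le1/100$.*

*(a) There are absolute constants $l_0,c,K>0$ such that, if $l_0\le l\le c/\sigma$, then for every realization $S_l$ has a local maximum in $|\lambda-2|<K\sigma$.*

*(b) Uniformly in $l$ and in $(|\lambda-2|+\sigma)\log_2(1/\sigma)\le1$,*

$$\mathbb ES_l(\lambda)=-\ln\Big[1+(|\lambda-2|+\sigma)\sum_{k=1}^l(\lambda/2)^k\Big]+O(1).$$

*The fluctuations about this value have a bounded exponential moment. In particular,*

$$\mathbb ES_l(2-\sigma)-\mathbb ES_l(2)=\ln(1+\sigma l)+O(1).$$

*Proof.* For $\lambda=2+\varepsilon$ we have

$$\delta_k=-\varepsilon/2+O(\sigma+\varepsilon^2),\qquad \ln(2r_0)=\ln2+O(\sigma+|\varepsilon|).$$

Theorem 1 gives $S_l(2)\ge\ln2-C_0\sigma l$ with an absolute $C_0$. Choose $K>10C_0$ large, then $l_0$ large, then $c$ small. The same theorem gives $S_l(2\pm K\sigma)\le\ln2-K\sigma l/10<S_l(2)$. Continuity in $\lambda$ proves (a).

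In (b), (H1) holds and (H2) holds with an absolute $M$. Substitute $g_k=(\lambda/2)^k$ in Eq. (2) and apply Theorem 2. ∎

The last result shows that the probabilistic assumptions are needed. Its proof is in Appendix B.

**Theorem 5.**

*(a) Every schedule with $\sum|\lambda_k-2|<\infty$ has an $L^2$ density.*

*(b) Let $e_k\downarrow0$ with $\sum e_k=\infty$. There is a schedule $(\alpha_k)$ with ratios in $[2-e_k,2]$, and hence with $g_k$ decreasing, whose law is singular. Moreover, there are $\sigma_k>0$ for which (H1) holds, $W_\infty<\infty$, and the sum in (H2) is $O(1+e_1+\dots+e_k)$, yet $\nu$ is singular for every realization.*

*(c) There is a schedule with $\sum|\lambda_k-2|^p<\infty$ for every $p>1$ such that $2^{-k}/a_k$ has unbounded variation, yet $\nu$ has a density bounded by 1.*

Thus summable deviations from the dyadic ratio need no randomness. Just beyond summability, the bounded-variation criterion can fail in either direction. Since $e_1+\dots+e_k$ may diverge arbitrarily slowly, the constant $M$ in Theorem 3 cannot be replaced by any function of $k$ that tends to infinity.

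## V. DISCUSSION AND CONCLUSION

The cusp found by Feigel and Morozov measures the sum of the absolute misfits $|\delta_k|$. Overlaps and gaps both cost entropy, so errors of opposite signs do not cancel. Theorem 2 continues this sum beyond the perturbative regime by weighting each misfit with the kernel height at its level.

There is a simple interpretation, although the proofs do not use it. The kernels covering a fixed point resemble a population in which overlaps are births and gaps are deaths. For an idealized birth–death process with time-dependent rates, Kendall's formula [13] makes the reciprocal survival probability comparable to the analogue of $V_l$. Theorem 2 shows that very little randomness is enough to recover this prediction. Theorem 5 shows that arithmetic resonances can otherwise defeat it.

For the division model, the entropic preference for $\lambda=2$ has a finite range. With increments that vary between generations by a relative amount $\sigma$, it persists at resolutions up to order $1/\sigma$. At much finer resolutions, the slightly smaller ratio $2-\sigma$ has higher mean entropy, by an amount that grows without bound.

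Our results concern fair signs and independent uniform errors, and the entropy is conditional on those errors. We do not treat the distribution obtained by averaging over environments. We also do not decide individual unperturbed schedules with nonsummable deviations, apart from the examples above. A natural remaining case is $\sum\pm k2^{-k}$, which is proportional to the endpoint velocity at $\lambda=2$ in the continuity equation of Ref. [3].

## APPENDIX A: COMPARISON OF THE VARIATIONS

Here we prove Lemma 2. Put

$$\tilde g_k=2^{-k}/a_k,\qquad \tilde V_l=\tilde g_1+\sum_{k<l}|\tilde g_{k+1}-\tilde g_k|.$$

By Eq. (3), $h_{k-1}\asymp h_k\asymp\tilde g_k\asymp g_k$ and $u_k\asymp\sigma_kg_k$. Since $|\tilde g_k-g_k|\le\frac43\sigma_kg_k$,

$$W_l\asymp\tilde V_l+\sum_{k\le l}u_k.$$

Also, $V_l\asymp h_l+\sum_{k\le l}\Delta_k^+$. It remains to show that $V_l\asymp\tilde V_l$.

Because $\tilde g_j/\tilde g_{j-1}=\lambda_j/2$,

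$$\tilde V_l\asymp h_0+\sum_{j=2}^l|\lambda_j-2|h_j.$$

The identity $a_j(2-\lambda_j)=\delta_{j-1}r_{j-2}-\delta_jr_{j-1}$ gives $|\lambda_j-2|\le C(|\delta_{j-1}|+|\delta_j|)$. Hence $\tilde V_l\le CV_l$.

Conversely, $h_k\le(4/3)^{j-k}h_j$ for $j\ge k$. Splitting Eq. (4) at $j=l$ gives

$$|\delta_k|h_k\le\sum_{j=k+1}^l(8/9)^{j-k}|\lambda_j-2|h_j+(8/9)^{l-k}h_l.$$

Sum over $k\le l$ and use $h_l\asymp\tilde g_l\le\tilde V_l$. This gives $V_l\le C\tilde V_l$. ∎

## APPENDIX B: RESONANT SCHEDULES

Here we prove Theorem 5.

### 1. Summable deviations

By Eq. (4), $\sum|\delta_k|<\infty$. Lemma 1 gives

$$\int P_l^2=G_{0,l}(0)\le e^{6D_{0,l}}/(2r_0),$$

which is bounded in $l$. Weak compactness proves (a).

### 2. Bounded variation without a density

We use the exact overlaps at multinacci numbers, a classical source of entropy loss [14]. Let $\tau_n\in(1,2)$ solve $\tau^n=\tau^{n-1}+\dots+1$. Then

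$$2-\tau_n=\tau_n^{-n}\sim2^{-n}.$$

Let $n_k$ be the least $n\ge3$ with $2-\tau_n\le e_k$. Set $\alpha_1=1/2$ and $\alpha_{k-1}/\alpha_k=\tau_{n_k}$. The integers $n_k$ are nondecreasing and tend to infinity, and $2^{-n_k}\asymp e_k$ for large $k$. Thus

$$t_k:=\sum_{j\le k}2^{-n_j}\to\infty,\qquad t_k\le\sum_{j\le k}e_j,\qquad g_k=e^{-(1/2+o(1))t_k}.$$

Define

$$l(k)=\max\{l:t_l\le10t_k\}\ge k,\qquad \sigma_k=4^{-l(k)}/100.$$

Then (H1) holds and $\sum\sigma_k<\infty$. Since $g_k$ decreases, $W_\infty<\infty$.

The sum in (H2) involves only indices up to $10\,l(k)$. The increments of $t_k$ are nonincreasing, so that sum is at most

$$C(1+t_{10\,l(k)})\le C(1+100t_k).$$

Now fix any realization of the errors, including the case where they all vanish. Divide each stretch of indices with $n_k=n$ into cells of $n^2$ consecutive indices, discarding the remainder. Within a cell,

$$\alpha_k=\alpha_{k+1}+\dots+\alpha_{k+n}.$$

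Call a cell *active* if its signs contain one sign followed by $n$ copies of the opposite sign. Such a pattern has probability $2^{-n}$ at a given position. Two distinct positions both carry one with probability at most $4^{-n}$. By inclusion–exclusion, a cell is active with probability $(1+o(1))n^22^{-n}$. Different cells are independent.

Let $Z_l$ count the active cells contained in $\{k\le l:t_k\ge t_l/10\}$. Discarded indices and incomplete cells have total weight $O(\sum n^22^{-n})=O(1)$ in $t_l$. So $Z_l$ has mean $(0.9+o(1))t_l$, and by Chebyshev's inequality $Z_l\ge0.8t_l$ with probability tending to one.

Reverse the first pattern in any subset of these active cells. This produces $2^{Z_l}$ distinct words of length $l$ with the same unperturbed endpoint. Every affected index has $l(k)\ge l$, and hence $\sigma_k\le4^{-l}$. The actual endpoints therefore move by $O(4^{-l})$. This is less than $r_l$ for large $l$, because $r_l\ge c2^{-l}$. It follows that

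$$\frac{\nu([X-3r_l,X+3r_l])}{6r_l}\ge\frac{2^{Z_l}h_l}3.$$

Since $h_l\asymp g_l$ and $0.8\ln2>1/2$, the right side tends to infinity in probability. By the Lebesgue differentiation theorem, the left side has a finite limit at Lebesgue-almost every value of $X$. Thus $\nu$ has no absolutely continuous part, which proves (b).

### 3. A density without bounded variation

We use the parity argument familiar from digit tilings [15]. Put

$$k_1=1,\qquad m_i=3+\lceil\log_2i\rceil,\qquad k_{i+1}=k_i+m_i.$$

Take $a_k=2^{-k}$, except that

$$a_{k_i}=2^{-k_i}(1+2^{-m_i})=(2^{m_i}+1)2^{-k_{i+1}}.$$

This is a schedule. Since $2^{-m_i}\asymp1/i$, its deviations $\lambda_k-2$ are $p$-summable for every $p>1$, while $2^{-k}/a_k$ has unbounded variation.

After reordering, the steps are $q_j2^{-j}$ for $j\ge2$, with every $q_j$ odd. For a nonzero integer $m$,

$$\int e^{2\pi imx}\,d\nu(x)=\prod_{j\ge2}\cos(2\pi mq_j2^{-j}).$$

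If $m$ is $2^v$ times an odd integer, the factor with $j=v+2$ vanishes. Hence $X$ is uniform modulo 1. Consequently $\nu(B)\le|B|$ for every Borel set $B$, which proves (c). ∎
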